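# Exact Guided Trajectory Balance for Non-Markovian and Changing Guides

Claude

*Autonomous unpublished manuscript*

## Abstract

Guided trajectory balance lets the user of a generative flow network (GFlowNet) choose which trajectories receive credit for a reward. Shen et al. (2023) proved that a policy satisfying their guided constraint samples from the target distribution. A Markovian policy can satisfy that constraint only if the guided flow is itself Markovian. We remove this restriction by pairing each on-policy trajectory with a guide trajectory to the same object and replacing the squared loss by a log-cosh loss. For every guide, the resulting constraint has exactly one Markovian solution that reaches all objects. It samples from the target and gives every edge exactly the credit that the guide prescribes. We characterize all additive residual losses on such pairs that are unbiased for every guide, and show that the squared loss can have total variation error arbitrarily close to one. We also give an objective with bounded gradient weights whose critical points are all exact samplers, and a tabular update that converges almost surely even when an adversary changes the guide in every round.

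## 1 Introduction

GFlowNets build an object $x$ step by step and aim to output it with probability proportional to a reward $R(x)$ (Bengio et al., 2021; 2023). When many trajectories lead to the same object, many flows achieve this aim. They differ in which intermediate states they credit for the reward.

Shen et al. (2023) choose among these flows with a *guide*, a distribution over the trajectories ending in each $x$. Their main theorem says that a policy balancing the guide on every trajectory samples from the target. The guides that motivate their work are non-Markovian and change as data arrive, and they note that the hypothesis then cannot be met. They offer two remedies. One first fits a Markovian backward policy to the guide. The other, which they generally prefer in experiments, regresses directly on the guide and has no guarantee.

Later theory leaves this gap open. Hu et al. (2026) bound the sampling error at a stationary point by the part of the residual that the model cannot fit, and a non-Markovian guide makes that part nonzero. Their convergence results for a separately updated backward policy ask for decaying updates, while Brunswic (2026) freezes the backward policy. Niu et al. (2024) use a guide to train a backward policy. Da Silva et al. (2026) accommodate non-Markovian backward policies by giving the forward policy a memory.

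We show that a memoryless forward policy can be trained directly against any guide, with bounded weights and with no bias in either its samples or its credit (Theorem 4.1). The theorem of Shen et al. is the case in which all residuals vanish. We then show which losses have this property (Theorem 5.1), construct an objective for ordinary gradient descent (Theorem 5.2), and prove convergence with no restriction on how the guide changes (Theorem 6.1).

## 2 Preliminaries

We work on a finite directed acyclic graph with a single source $s_0$ and terminal states $\mathcal X\not\ni s_0$. Complete trajectories have at most $n$ edges, and $\mathcal T_x$ is the set of those ending in $x$. Rewards are positive, since states leading only to zero reward can be deleted. Write $Z^*=\sum_xR(x)$ and $p^*=R/Z^*$.

**Flows.** A *flow* is a non-negative function $F$ on complete trajectories. For an edge $e$ or a state $s$, we write $F(e)$ or $F(s)$ for the sum over trajectories through it. We use this notation for any function on trajectories. Put $Z=F(s_0)$ and $P_F=F/Z$.

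Model flows are always assumed to have $F(x)>0$ for every $x$. A flow is *positive* if it is positive on every trajectory. It is *exact* if $F(x)=R(x)$ for all $x$, in which case $Z=Z^*$ and $P_F$ samples from $p^*$.

A flow is *Markovian* if $F(\tau)=Z\prod_tP_F(s_t\mid s_{t-1})$ for a forward policy, or equivalently $F(\tau)=F(x)\prod_tP_B(s_{t-1}\mid s_t)$ for a backward policy. Every flow shares its edge flows with exactly one Markovian flow (Bengio et al., 2023), obtained from $P_F(s'\mid s)=F(s\to s')/F(s)$.

**Guided trajectory balance** (Shen et al., 2023). A guide is a family of distributions $p_x$ on $\mathcal T_x$. It defines the guided flow $Q(\tau)=R(x)p_x(\tau)$, and we call it Markovian or positive when $Q$ is. The guide's *credit* to an edge is $Q(e)$. Let $F^Q$ be the Markovian flow with these edge flows. The *residual* is

$$r(\tau)=\log\frac{F(\tau)}{Q(\tau)}=\log\frac{ZP_F(\tau)}{R(x)p_x(\tau)} .$$

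The theorem of Shen et al. states that $F=Q$ implies $P_F(x)=R(x)/Z$. Their direct objective is $r(\tau)^2$, following trajectory balance (Malkin et al., 2022).

For $\tau\in\mathcal T_x$ we write

$$\rho_x=\frac{F(x)}{R(x)},\qquad u_x(\tau)=\frac{F(\tau)}{F(x)},\qquad\text{so that}\qquad e^{r}=\frac{\rho_xu_x}{p_x}.$$

We allow $r=\pm\infty$ and omit trajectories with $u_x=p_x=0$ from all sums. We write $\sigma(r)=1/(1+e^{-r})$.

**Stationarity.** The tabular softmax model has $\log Z$ and one logit per edge as parameters. An expected update has the form $\sum_\tau c(\tau)\nabla\log F(\tau)$, with components $c(s_0)$ and $c(s\to s')-P_F(s'\mid s)c(s)$. By induction in topological order, it vanishes if and only if

$$c(e)=0\quad\text{for every edge }e. \tag{1}$$

We then call $F$ *stationary*. A *balance loss* is a $C^1$ function $\ell$ whose derivative has the sign of its argument. Training on $\ell(r)$ with trajectories drawn from $\mu$ gives $c=\mu\,\ell'(r)$. As usual, the sampling distribution is not differentiated.

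## 3 Non-Markovian Guides and Bias

We first examine existing training methods when $F=Q$ cannot be reached. In this section guides are positive, and model flows are positive and Markovian. Proofs are in Appendix A.1.

**The squared loss.** Suppose $x$ is drawn from a distribution with full support. The training trajectory is then drawn either from $u_x$, as in on-policy training, or from $p_x$, as in guide resampling.

**Proposition 3.1 (The squared loss is biased).** *At every stationary flow of the squared loss,*

$$\rho_x=e^{-\mathrm{KL}(u_x\|p_x)}\ \ \text{(on-policy)},\qquad \rho_x=e^{\mathrm{KL}(p_x\|u_x)}\ \ \text{(resampling)}. \tag{2}$$

*For either scheme:*

*(a) If some object has only one trajectory, a stationary flow samples from $p^*$ only if $F=Q$.*

*(b) For every $k\ge2$, there is an instance with $2k+3$ states on which every stationary flow has total variation error at least $1-3/\sqrt k$.*

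The exponents in (2) are the familiar gaps of variational bounds (cf. Malkin et al., 2023).

Part (a) applies to the substructure guide of Shen et al. Take bags of three letters from $\{A,B\}$, with constant reward and all four bags observed. Their guide then moves to a uniformly chosen child contained in the target. It gives the orders $ABA$ and $BAA$ probabilities $1/4$ and $1/2$, and the orders $ABB$ and $BAB$ probabilities $1/2$ and $1/4$. A Markovian flow would give these two pairs the same ratio. Since $AAA$ has one trajectory, every stationary flow is biased.

**Exploration.** Mixing the policy with uniform actions bounds every trajectory probability from below. No choice of loss repairs this scheme.

**Proposition 3.2 (Forced exploration is biased for every loss).** *There is a seven-state graph with the following property. For every balance loss and every $\mu_0>0$, there is a guide such that no flow sampling from $p^*$ is stationary under any training distribution with $\min_\tau\mu(\tau)\ge\mu_0$.*

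**Two-phase training.** The other remedy of Shen et al. first minimizes $\mathbb E_\mu\log^2\big(P_B(\tau\mid x)/p_x(\tau)\big)$ and then balances $P_F$ against $P_B$. It samples correctly, but it can reverse the guide's preference.

**Proposition 3.3 (Two-phase training can lose the credit).** *On the same graph, fix a full-support $\mu$ and $\delta\in(0,1/3)$. There are a reward, a guide and a state $v$ with $Q(v)\ge(1-3\delta)Z^*$ such that every two-phase optimum has $F(v)<\delta Z^*$.*

## 4 Paired Guided Trajectory Balance

We draw training trajectories in *pairs*: sample $\tau\sim P_F$, let $x$ be its endpoint, and sample $\tau'\sim p_x$. Write $r=r(\tau)$ and $r'=r(\tau')$. We apply the loss $2\log\cosh(r/2)$ to both trajectories. Its derivative is $\tanh(r/2)$, so (1) becomes the *paired constraint*

$$G(e):=\mathbb E\Big[\tanh\tfrac r2\;\mathbf 1\{e\in\tau\}+\tanh\tfrac{r'}2\;\mathbf 1\{e\in\tau'\}\Big]=0\quad\text{for every edge }e. \tag{3}$$

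The weights lie in $[-1,1]$ and remain defined when the guide has zeros. Define the *signal* and the *overlap* at $x$ by

$$S(x)=\mathbb E\big[\tanh\tfrac r2+\tanh\tfrac{r'}2\,\big|\,x\big],\qquad O_x=\sum_{\tau\in\mathcal T_x}\min\{u_x(\tau),p_x(\tau)\}.$$

**Theorem 4.1 (Paired guided trajectory balance constraint).** *Let the guide be arbitrary.*

*(a) For every model flow, Markovian or not,*

$$O_x\big(1-e^{-|\log\rho_x|}\big)\le|S(x)|\le2O_x\big(e^{|\log\rho_x|}-1\big).$$

*In particular, if $O_x>0$, then $P_F(x)=R(x)/Z$ if and only if $S(x)=0$.*

*(b) Exactly one Markovian model flow satisfies (3), namely $F^Q$. It samples from $p^*$, has $Z=Z^*$, and agrees with $Q$ on every edge and every state.*

*Proof.* Fix $x$ and drop the subscripts. Since $\tanh(r/2)=(\rho u-p)/(\rho u+p)$, every trajectory satisfies

$$(u+p)\tanh\tfrac r2=u-p+2(\rho-1)\frac{up}{\rho u+p}. \tag{4}$$

Put $\omega_x(y)=\sum_{\mathcal T_x}up/(yu+p)$. Both $u$ and $p$ sum to one, so summing (4) gives

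$$S(x)=2(\rho_x-1)\,\omega_x(\rho_x). \tag{5}$$

From $\frac12\min\{u,p\}\le up/(u+p)\le\min\{u,p\}$ we obtain

$$\frac{O_x}{2\max\{1,y\}}\le\omega_x(y)\le\frac{O_x}{\min\{1,y\}}. \tag{6}$$

Equations (5) and (6) prove (a).

For (b), note that $ZG(e)$ is the sum over $\tau\ni e$ of $F(x)$ times (4). If $F=F^Q$, then $\rho\equiv1$ and $ZG(e)=F^Q(e)-Q(e)=0$.

Conversely, let a Markovian $F$ satisfy (3). Summing (3) over the edges into $x$ gives $S(x)=0$. By (5), either $\rho_x=1$ or $u_xp_x\equiv0$. In both cases the last term of (4) vanishes on $\mathcal T_x$, so (3) reduces to

$$F(e)=\sum_xF(x)\,p_x(e). \tag{7}$$

Take $\tau$ with $p_x(\tau)>0$. By (7) all its edges have positive flow, and since $F$ is Markovian, $u_x(\tau)>0$. This excludes $u_xp_x\equiv0$, so $\rho_x=1$ for every $x$. Now (7) reads $F(e)=Q(e)$, and hence $F=F^Q$. ∎

If $F=Q$, then $S(x)=0$ and $O_x=1$, so part (a) contains the theorem of Shen et al. It also turns their sufficient condition into a necessary and sufficient one.

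**Remark 1.** *A guide need not be reproducible trajectory by trajectory. The residuals at $F^Q$ may be large, yet they cancel on every edge.*

**Related estimators.** For one fixed $x$, the equation $S(x)=0$ is the acceptance ratio equation of Bennett (1976). It is a form of bridge sampling (Meng and Wong, 1996) and is close to noise-contrastive estimation (Gutmann and Hyvärinen, 2010). It is also well known that a Markovian projection such as $F^Q$ minimizes forward KL divergence. Estimating that gradient takes samples from $p^*$ or importance weights, which on-policy are the unbounded $e^{-r}$. Theorem 4.1 shows that Bennett's equation, imposed edge by edge on the model's own samples, determines $F^Q$ with neither.

## 5 Losses and Objectives

**Which losses are unbiased?** Allow a different loss on each member of the pair, with continuous derivatives $a$ and $b$. Stationarity then means that

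$$G_{a,b}(e):=\mathbb E\big[a(r)\mathbf 1\{e\in\tau\}+b(r')\mathbf 1\{e\in\tau'\}\big]$$

vanishes on every edge. We call $(a,b)$ a *rule* if both $a(r)+b(r)$ and $e^ra(r)+b(r)$ have the sign of $r$. Any two balance losses, with non-negative weights that are not both zero, give a rule.

**Theorem 5.1 (Characterization of unbiased rules).** *Consider positive guides and positive Markovian flows. For a rule $(a,b)$, the following are equivalent.*

*(i) For every graph, reward and guide, some stationary flow samples from $p^*$.*

*(ii) There is $\kappa>0$ with $e^ra(r)+b(r)=\kappa(e^r-1)$ for all $r$.*

*Under these conditions, $F^Q$ is the only exact stationary flow. If also $a<\kappa$ everywhere, it is the only stationary flow. If $|a|,|b|\le1$, then*

$$\big|\mathbb E[a(r)+b(r')\mid x]\big|\le2|S(x)| .$$

The proof is in Appendix A.2. The last inequality shows that log-cosh gives the strongest possible signal among bounded unbiased rules, up to a factor of two. The overlap factor in Theorem 4.1(a) is therefore unavoidable in this class.

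Now apply a single balance loss with weight $\lambda\in[0,1]$ on-policy and weight $1-\lambda$ on the guide. Condition (ii) forces

$$\ell'(r)=\kappa\,\frac{e^r-1}{\lambda e^r+1-\lambda},$$

and then $a=\lambda\ell'<\kappa$. The squared loss never has this form. The endpoints $\lambda=0,1$ are Linex losses, which appear in the correspondence between losses and divergences of Hu et al. (2025) and Fawkes and Hartford (2026). Their derivatives grow exponentially. Bounded weights thus require both members of the pair, and log-cosh ($\lambda=1/2$) is the only symmetric solution.

**Remark 2.** *A rule that samples correctly for every guide automatically reproduces the guide's credit at its exact stationary flow.*

**An objective for gradient descent.** The update behind (3) holds the sampling distribution fixed, so it need not be the gradient of any function. The following objective has a true gradient with bounded weights. Let $h(r)=e^{-r}\log(1+e^r)$, with $h(-\infty)=1$, and define

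$$J(F)=Z\,\mathbb E\big[1-h(r)-h(r')\big].$$

Let $F^\sharp(\tau)=R(x)u_x(\tau)$. This flow is exact, and it is Markovian whenever $F$ is.

**Theorem 5.2 (An unbiased objective).** *Let the guide be positive. For any differentiable family of positive flows,*

$$\nabla J=Z\,\mathbb E\Big[\big(\sigma(r)-h(r')\big)\nabla\log F(\tau)+\big(h(r')-\sigma(-r')\big)\nabla\log F(\tau')\Big],$$

*and both weights lie in $[-1,1]$. Every critical point of $J$ in the tabular softmax model is exact. Moreover, every model flow satisfies*

$$\sum_xO_x\frac{(F(x)-R(x))^2}{\max\{F(x),R(x)\}}\le4\big(J(F)-J(F^\sharp)\big).$$

The proof is in Appendix A.3. In any model class closed under $F\mapsto F^\sharp$, the sampling error is therefore controlled by the excess of $J$ over its infimum in that class. There is no additive term for failing to fit the guide. Among exact flows, $J$ measures a divergence from the guide, but we do not claim that its minimizer has the guide's credit.

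## 6 Training with Changing Guides

Shen et al. analyze training in a tabular model that reinforces sampled trajectories, like a Pólya urn. We give an update of this kind that samples from a Markovian policy.

Start from a positive Markovian flow $F_0$. In round $t$, a guide $p^t$ is chosen as an arbitrary function of the past. It may be non-Markovian and may have zeros. Let $Q_t$ be its guided flow and $r_t=\log(F_t/Q_t)$. Draw a pair $(\tau_t,\tau'_t)$ and set

$$D_t=Z_t\big[\sigma(-r_t(\tau_t))\,\delta_{\tau_t}+\sigma(-r_t(\tau_t'))\,\delta_{\tau_t'}\big],\qquad F_{t+1}(e)=(1-\gamma_t)F_t(e)+\gamma_tD_t(e).$$

Here $\delta_\tau$ is a unit flow on $\tau$, and the step sizes $\gamma_t\in(0,1)$ are deterministic. The new edge flows are positive and conserved, so they define a positive Markovian flow $F_{t+1}$.

The mean increment is $-\gamma_tZ_tG_{a,b}(e)$ for the logistic rule $a(r)=\sigma(r)$, $b(r)=-\sigma(-r)$. This rule satisfies Theorem 5.1(ii) with $\kappa=1$. Define the running average of the guided flows by $\bar Q_0=F_0$ and $\bar Q_{t+1}=(1-\gamma_t)\bar Q_t+\gamma_tQ_t$.

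**Theorem 6.1 (Convergence under arbitrary guides).** *The following hold for every adaptive choice of guides.*

*(a) Let $d_0=\sum_x|F_0(x)-R(x)|/Z^*$, and suppose $\Gamma:=2\big(|\mathcal X|\sum_{t<T}\gamma_t^2\big)^{1/2}<1$. Put $d=(d_0+\Gamma)/(1-\Gamma)$. For all $t\le T$, the expected total variation error of $F_t$ is at most $d$, and every edge satisfies*

$$\mathbb E\,|F_t(e)-\bar Q_t(e)|\le2Z^*d.$$

*(b) Let $\gamma_t=1/(t+t_0+1)$ with $t_0\ge1$. From any initialization, almost surely, for all $x$ and $e$,*

$$F_t(x)\to R(x)\qquad\text{and}\qquad F_t(e)-\frac1t\sum_{s<t}Q_s(e)\to0 .$$

The proof is in Appendix A.4. Part (b) assumes no exploration, no lower bound on overlap, and no convergence of the guides.

Part (a) bounds the cost of changing the credit of a trained sampler. Suppose $d_0\le\epsilon\le1/2$ and fix any guide. Take

$$T=\big\lceil4|\mathcal X|\,\epsilon^{-2}\log^2(1/\epsilon)\big\rceil,\qquad\gamma_t=\log(1/\epsilon)/T.$$

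Then $\Gamma\le\epsilon$ and $\prod_{t<T}(1-\gamma_t)\le\epsilon$. The expected sampling error is at most $4\epsilon$ in every round, and $\mathbb E|F_T(e)-Q(e)|\le10\epsilon Z^*$. These bounds depend neither on the guide nor on the number of trajectories.

## 7 Discussion

The guarantee of guided trajectory balance extends to every guide once trajectories are drawn in pairs and the loss is chosen to match. The extended constraint is always solvable, and it fixes the credit as well as the sampling distribution.

There are limits to these results. One member of each pair must be on-policy, and Proposition 3.2 shows that some restriction on the training distribution is necessary. The signal is weak when the overlap is small, and Theorem 6.1(b) gives no rate from an arbitrary initialization. Our convergence theorem concerns the tabular update of Section 6. We have not proved convergence of gradient descent on logits or neural networks, and we report no experiments.

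## A Appendix: Proofs

**Definition A.1 (Bottleneck graph).** The graph $\mathcal N_k$ has the edge $s_0\to x_0$ and the paths $s_0\to v_i\to m\to x_j$ for $1\le i,j\le k$. We call $i$ the *route*. Under a Markovian flow, the law of the route given $x_j$ is the same vector $u$ for every $j\ge1$. The seven-state graph of Section 3 is $\mathcal N_2$.

### A.1 Existing objectives

*Proof of Proposition 3.1.* Summing (1) over the edges into $x$ shows that the conditional mean of $r=\log\rho_x+\log(u_x/p_x)$ given $x$ is zero. This is (2).

(a) An object with one trajectory has $\rho_x=1$ by (2). If $F$ samples from $p^*$, then $\rho$ is constant, so $\rho\equiv1$. All divergences in (2) then vanish, and $F=Q$.

(b) On $\mathcal N_k$, let $p_{x_j}$ give probability $\epsilon=k^{-6}$ to each route $i\ne j$.

For on-policy training, take $R\equiv1$. At least $k-1$ indices have $u_j\le1/2$, and for these

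$$\mathrm{KL}(u\|p_{x_j})\ge(1-u_j)\log(1/\epsilon)-\log k\ge2\log k .$$

Since $Z\ge F(x_0)=1$, a set of $k-1$ such objects has model probability at most $1/k$. Its target probability is $(k-1)/(k+1)\ge1-2/k$.

For resampling, take $R(x_0)=k^{3/2}$ and $R(x_j)=1$ for $j\geq1$. Each $p_{x_j}$ has entropy at most $(k-1)\epsilon(1+\log(1/\epsilon))\le\log2$, and their average is uniform. Hence

$$\frac1k\sum_j\mathrm{KL}(p_{x_j}\|u)\ge\frac1k\sum_i\log\frac1{u_i}-\log2\ge\log\frac k2 .$$

By (2) and Jensen's inequality, $Z\ge k^2/2$. So $P_F(x_0)\le2/\sqrt k$, whereas $p^*(x_0)\ge1-1/\sqrt k$. ∎

*Proof of Proposition 3.2.* On $\mathcal N_2$, take $p_{x_j}=(j\epsilon,1-j\epsilon)$ for $j=1,2$. Let $r_{ij}$ be the residual of route $i$ to $x_j$. Suppose a stationary flow samples from $p^*$. Then $\rho$ is constant, and the edge $s_0\to x_0$ forces $\rho\equiv1$.

The equation at $s_0\to v_1$ prevents $r_{11}$ and $r_{12}$ from having the same strict sign, so $u_1\in[\epsilon,2\epsilon]$. Since $r_{11}-r_{12}=\log2$, some $j$ has $|r_{1j}|\in[\frac12\log2,\log2]$. For this $j$ we have $|\ell'(r_{1j})|\ge c$, where $c>0$ depends only on $\ell$.

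The equation at $m\to x_j$ now gives $|\ell'(r_{2j})|\ge\mu_0c$. But $|r_{2j}|\le\log\frac{1-\epsilon}{1-2\epsilon}$, and $\ell'$ is continuous with $\ell'(0)=0$. This is a contradiction once $\epsilon$ is small in terms of $\ell$ and $\mu_0$. ∎

*Proof of Proposition 3.3.* On $\mathcal N_2$, take $R(x_0)=R(x_2)=\delta$ and $R(x_1)=1-2\delta$. Let $p_{x_1}=(1-\delta,\delta)$ and $p_{x_2}=(\epsilon,1-\epsilon)$. Then $Z^*=1$ and $Q(v_1)\ge1-3\delta$.

The only free backward probability is $w=P_B(v_1\mid m)$. Let $\mu_j$ be the training probability of route 1 to $x_j$. As $\epsilon\to0$, the choice $w=\epsilon^{\mu_2/(\mu_1+\mu_2)}$ has loss

$$(1+o(1))\frac{\mu_1\mu_2}{\mu_1+\mu_2}\log^2\epsilon .$$

Every $w\ge\delta$ has loss at least $\mu_2\log^2(\delta/\epsilon)$, which is larger for small $\epsilon$. So every minimizer has $w<\delta$, and the second phase gives $F(v_1)=(1-\delta)w<\delta$. ∎

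### A.2 Unbiased rules

*Proof of Theorem 5.1.* Put $\psi(r)=e^ra(r)+b(r)$.

Assume (i). On $\mathcal N_2$, take $R(x_0)=R(x_1)=1$ and $R(x_2)=\epsilon$, with arbitrary positive guides $p_{x_1}=y$ and $p_{x_2}=z$. Choose a stationary flow that samples from $p^*$. Its $\rho$ is constant, and the edge $s_0\to x_0$ gives $(a+b)(\log\rho)=0$. Hence $\rho=1$, and

$$ZG_{a,b}(e)=\sum_{\tau\ni e}Q(\tau)\psi(r(\tau)).$$

The edges $s_0\to v_1$ and $m\to x_2$ give

$$y_1\psi\Big(\log\frac{u_1}{y_1}\Big)+\epsilon z_1\psi\Big(\log\frac{u_1}{z_1}\Big)=0,\qquad\sum_{i=1}^2z_i\psi\Big(\log\frac{u_i}{z_i}\Big)=0 .$$

Since $\psi$ has the sign of its argument, the first equation keeps $u_1$ between $y_1$ and $z_1$. It then forces $u\to y$ as $\epsilon\to0$. In the limit, the second equation becomes $\sum_iz_i\psi(\log(y_i/z_i))=0$.

Given $A>1>C>0$, choose $z_1=(1-C)/(A-C)$ and $y=(Az_1,Cz_2)$. Both $y$ and $z$ are positive probability vectors, and we obtain

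$$\frac{\psi(\log A)}{A-1}=\frac{\psi(\log C)}{C-1}.$$

As $A$ and $C$ vary independently, both sides equal one constant $\kappa>0$. This proves (ii).

Assume (ii). Substituting for $b$ gives, on every trajectory,

$$u\,a(r)+p\,b(r)=\kappa(u-p)+(\rho-1)\,u\,(\kappa-a(r)). \tag{8}$$

For an exact flow, this yields $ZG_{a,b}(e)=\kappa(F(e)-Q(e))$. So $F^Q$, which is positive, is stationary and is the only exact stationary flow. In particular, (i) holds.

Summing (8) over $\mathcal T_x$ gives

$$\mathbb E[a(r)+b(r')\mid x]=(\rho_x-1)\sum_{\mathcal T_x}u\,(\kappa-a(r)). \tag{9}$$

The left side vanishes at a stationary flow. If $a<\kappa$, every stationary flow is therefore exact.

Finally, let $|a|,|b|\le1$. By (ii), $a(r)\to\kappa$ as $r\to\infty$, so $\kappa\le1$. Then $|\kappa-a|\le2$ and $e^r|\kappa-a|=|b+\kappa|\le2$, so $|\kappa-a|\le4\sigma(-r)$. Since $\sum u\,\sigma(-r)=\omega_x(\rho_x)$, the last claim follows from (9) and (5). ∎

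### A.3 The objective $J$

*Proof of Theorem 5.2.* Since $F(\tau)h(r(\tau))=Q(\tau)\log(1+e^{r(\tau)})$,

$$J=\sum_x\Big[F(x)\big(1-\mathbb E_{p_x}h(r)\big)-R(x)\,\mathbb E_{p_x}\log(1+e^r)\Big].$$

Differentiate using

$$\nabla F(x)=\sum_{\mathcal T_x}F\,\nabla\log F,\qquad h'(r)=\sigma(-r)-h(r),\qquad Q\,\sigma(r)=F\,\sigma(-r).$$

This gives the gradient formula. The weights lie in $[-1,1]$ because $\sigma$ and $h$ take values in $[0,1]$.

Now hold $u_x$ fixed and vary $\rho_x$, which preserves the Markov property. Using $\mathbb E_{p_x}\sigma(r)=\rho_x\omega_x(\rho_x)$, we find

$$\frac{\partial J}{\partial\rho_x}=\frac{F(x)-R(x)}{\rho_x}\,\mathbb E_{p_x}\sigma(r)=R(x)(\rho_x-1)\,\omega_x(\rho_x).$$

The guide is positive, so $\omega_x>0$ and every critical point has $\rho\equiv1$. Integrating and applying (6),

$$J(F)-J(F^\sharp)=\sum_xR(x)\int_1^{\rho_x}(y-1)\omega_x(y)\,dy\ge\sum_xR(x)\frac{O_x(\rho_x-1)^2}{4\max\{1,\rho_x\}} ,$$

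which is the stated inequality. ∎

On exact flows, $J=\sum_xR(x)\big(1-\mathbb E_{p_x}K(u_x/p_x)\big)$ with $K(v)=(1+1/v)\log(1+v)$. The derivative $K'(v)=\int_0^1\theta/(1+\theta v)\,d\theta$ is strictly decreasing. Up to a constant, $J$ is thus a reward-weighted $f$-divergence from the guide.

### A.4 Changing guides

Let $\mathbb E_t$ condition on the past and on the guide of round $t$. Put

$$\Delta_t(x)=F_t(x)-R(x),\qquad\beta_t(x)=\sum_{\tau\in\mathcal T_x}p^t_x(\tau)\,\sigma(r_t(\tau))\in[0,1].$$

For $\tau\in\mathcal T_x$, with $u,p,\rho$ taken in round $t$,

$$\mathbb E_tD_t(\tau)=F_t(x)\frac{(u+p)\,p}{\rho u+p}=Q_t(\tau)+\Delta_t(x)\,p^t_x(\tau)\,\sigma(-r_t(\tau)). \tag{10}$$

Summing over $\mathcal T_x$ gives

$$\mathbb E_tD_t(x)=F_t(x)-\beta_t(x)\Delta_t(x). \tag{11}$$

Hence $\mathbb E_t\Delta_{t+1}(x)=(1-\gamma_t\beta_t(x))\Delta_t(x)$. Also $0\le D_t(x)\le2Z_t$, and $D_t(x)$ is nonzero with probability at most $F_t(x)/Z_t$. It follows that

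$$\mathbb E_t\Delta_{t+1}(x)^2\le\big(1-\gamma_t\beta_t(x)\big)\Delta_t(x)^2+4\gamma_t^2Z_tF_t(x). \tag{12}$$

All moments are finite, because $Z_{t+1}\le2Z_t$.

*Proof of Theorem 6.1(a).* Let $\|\cdot\|_2$ be the $L^2$ norm of a random variable, and put $d_t=\sum_x\|\Delta_t(x)\|_2/Z^*$. Then $\|Z_t\|_2\le Z^*(1+d_t)$. By (12),

$$\|\Delta_t(x)\|_2\le|\Delta_0(x)|+2\Big(\sum_{s<t}\gamma_s^2\,\mathbb E[Z_sF_s(x)]\Big)^{1/2}.$$

Sum over $x$ and apply Cauchy–Schwarz, using $\sum_xF_s(x)=Z_s$. This gives

$$d_t\le d_0+\Gamma\big(1+\max_{s<t}d_s\big).$$

Since $d=d_0+\Gamma(1+d)$, induction gives $d_t\le d$ for $t\le T$. The total variation error of $F_t$ is at most

$$\frac{1}{2Z^*}\Big(\sum_x|\Delta_t(x)|+|Z_t-Z^*|\Big)\le\frac1{Z^*}\sum_x|\Delta_t(x)| ,$$

which proves the first claim.

For the second claim, write

$$F_t(e)-\bar Q_t(e)=\sum_{s<t}w_s\big(D_s(e)-Q_s(e)\big),\qquad w_s=\gamma_s\prod_{s<j<t}(1-\gamma_j).$$

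Here $w_s\le\gamma_s$ and $\sum_sw_s\le1$. By (10),

$$|\mathbb E_sD_s(e)-Q_s(e)|\le\sum_x|\Delta_s(x)|, \tag{13}$$

so the conditional means contribute at most $Z^*d$ in expectation. The martingale differences contribute at most $2Z^*(1+d)\big(\sum_s\gamma_s^2\big)^{1/2}\le Z^*\Gamma(1+d)\le Z^*d$. ∎

For part (b) we use the following theorem of Robbins and Siegmund (1971). Suppose non-negative adapted sequences satisfy $\mathbb E_tV_{t+1}\le(1+A_t)V_t+B_t-C_t$ and $\sum_t(A_t+B_t)<\infty$ almost surely. Then $V_t$ converges to a finite limit and $\sum_tC_t<\infty$, almost surely.

*Proof of Theorem 6.1(b).* All statements below hold almost surely.

**Step 1: terminal flows converge.** Let $V_t=\sum_x\Delta_t(x)^2$, so that $Z_t^2\le2(Z^*)^2+2|\mathcal X|V_t$. By (12),

$$\mathbb E_tV_{t+1}\le(1+8|\mathcal X|\gamma_t^2)V_t+8\gamma_t^2(Z^*)^2 .$$

So $V_t$ converges and $\sup_tZ_t<\infty$. Applying the Robbins–Siegmund theorem to (12) itself shows that $\Delta_t(x)^2$ converges and

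$$\sum_t\gamma_t\beta_t(x)\Delta_t(x)^2<\infty. \tag{14}$$

The increments of $\Delta_t(x)$ have size at most $2\gamma_tZ_t\to0$. Hence $\Delta_t(x)$ converges too, and $F_t(x)$ has a limit $L(x)$.

We also record a martingale fact. If $Y_t$ is determined by the end of round $t$ and $|Y_t|\le2Z_t^{\,j}$ for a fixed $j\geq 1$, then

$$\sum_t\gamma_t(Y_t-\mathbb E_tY_t)\quad\text{converges}. \tag{15}$$

Indeed, inserting $\mathbf 1\{Z_t\le M\}$ gives an $L^2$-bounded martingale for each integer $M$, and $\sup_tZ_t<\infty$.

**Step 2: no object is lost.** This is a non-extinction argument for an urn, in the spirit of Lamberton et al. (2004). Fix $x$ and let $N_t=(t+t_0)F_t(x)$, so that $N_{t+1}=N_t+D_t(x)$. Put $\xi_t=D_t(x)/N_t$. When $Z_t\le M$,

$$\xi_t^2\le2M\Big(1+\frac{2M}{N_0}\Big)\Big(\frac1{N_t}-\frac1{N_{t+1}}\Big).$$

Thus $\sum_t\mathbf 1\{Z_t\le M\}\xi_t^2$ is bounded by a deterministic constant. By the same localization as in (15), $\sum_t\xi_t^2<\infty$ and $\sum_t(\xi_t-\mathbb E_t\xi_t)$ converges.

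Suppose $L(x)=0$. Then eventually $\Delta_t(x)\le0$, and (11) gives $\mathbb E_t\xi_t\ge1/(t+t_0)$. Since $\log(1+\xi)\ge\xi-\xi^2/2$ for $\xi\geq0$, we get $\log N_t\ge\log t-O(1)$. This bounds $F_t(x)$ away from zero, a contradiction. So $L(x)>0$.

**Step 3: the guides cannot suppress the signal.** We claim that $\sum_t\gamma_t\beta_t(x)=\infty$. Constants in this step may depend on the sample path, but not on $t$.

Define flows $g_0=F_0$ and $g_{t+1}=(1-\gamma_t)g_t+\gamma_tD_t$, trajectory by trajectory. Then $g_t$ and $F_t$ have the same edge flows. Every transition of $\tau$ therefore has probability at least $g_t(\tau)/Z_t$ under $F_t$, and

$$F_t(\tau)\ge Z_t\big(g_t(\tau)/Z_t\big)^n .$$

Since $\sigma(r_t(\tau))\ge F_t(\tau)/(Z_t+R(x))$ and $Z_t$ is bounded,

$$\beta_t(x)\ge c\sum_{\tau\in\mathcal T_x}p^t_x(\tau)\,g_t(\tau)^n\qquad\text{for some }c>0. \tag{16}$$

Now put

$$U_t=\sum_{\tau\in\mathcal T_x}g_t(\tau)^{n+1},\qquad Y_t=\sum_{\tau\in\mathcal T_x}g_t(\tau)^nD_t(\tau)\le2Z_t^{n+1}.$$

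Taylor's formula gives

$$U_{t+1}-U_t=(n+1)\gamma_t(Y_t-U_t)+O(\gamma_t^2). \tag{17}$$

By (10), $\mathbb E_tD_t(\tau)\le(R(x)+|\Delta_t(x)|)\,p_x^t(\tau)$. With (16), this gives $\mathbb E_tY_t\le C\beta_t(x)$. Summing (17), and using (15) and $U_T\ge0$, we obtain

$$\sum_{t<T}\gamma_tU_t\le C\sum_{t<T}\gamma_t\beta_t(x)+O(1).$$

By convexity, $U_t\ge F_t(x)^{n+1}/|\mathcal T_x|^n$, which is bounded away from zero by Step 2. Since $\sum_t\gamma_t=\infty$, the claim follows.

As $\Delta_t(x)$ converges, the claim and (14) force $\Delta_t(x)\to0$.

**Step 4: credit.** We have $(t+t_0)F_t(e)=t_0F_0(e)+\sum_{s<t}D_s(e)$. By (15) and Kronecker's lemma, the averages of $D_s(e)-\mathbb E_sD_s(e)$ tend to zero. By (13) and Step 3, $\mathbb E_sD_s(e)-Q_s(e)\to0$. Since $0\le Q_s(e)\le Z^*$, we conclude that

$$F_t(e)-\frac1t\sum_{s<t}Q_s(e)\to0 .\qquad∎$$
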